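\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\def\F{\mathbf{F}}
\def\B{\mathbb{B}}
\def\cB{\overline{\mathbb{B}}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}
\def\ox{\overline{x}}

\title[Stable equilibria and local minima]{Stable equilibria and local minima of mathematical programs without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
From the data of a mathematical program and their first derivatives we build an explicit discontinuous vector field whose asymptotically stable equilibria are exactly the strict local minimizers. For polynomial, analytic or, more generally, tame data, this requires no constraint qualification and no isolation of critical points. Moreover, a feasible point is then a local minimizer if and only if it is stable, and if and only if trajectories starting nearby become feasible within a time, and have a total length, bounded by a multiple of their initial distance to it. These results extend and correct a theorem of Pedregal. We also show that discontinuity cannot be avoided, and that no local construction works for all smooth programs.
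\end{abstract}

\maketitle

\section{Introduction}
For a real analytic function $f$ on $\R^N$, the system $x'=-\nabla f(x)$ detects local minimality exactly. Its stable equilibria are the local minimizers of $f$, and its asymptotically stable equilibria are the strict ones \cite{AK}. We look for an equally complete correspondence for the program
\begin{equation}\label{P}
\hbox{Minimize } f(x)\quad\hbox{subject to}\quad g(x)\le0,\quad h(x)=0,
\end{equation}
where $f:\R^N\to\R$, $g:\R^N\to\R^m$ and $h:\R^N\to\R^n$ are always assumed to be $C^1$. The vector field should be given by a formula in the data, and it should accept infeasible starting points. We write $C$ for the feasible set. A point $x\in C$ is a Karush--Kuhn--Tucker (KKT) point if $-\nabla f(x)$ belongs to the cone
$$
\cK(x)=\Big\{\sum_{i:\,g_i(x)=0}\mu_i\nabla g_i(x)+\sum_j\lambda_j\nabla h_j(x):\ \mu_i\ge0,\ \lambda_j\in\R\Big\}.
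$$

Pedregal \cite{Ped} proposed the field
$$
\Psi=-\sum_jh_j\nabla h_j-
\begin{cases}\Pi\sum_{i:\,g_i=G}\nabla g_i,&G>0,\\ \Pi\,\nabla f,&G\le0,\end{cases}
$$
where $G=\max_i g_i$ and $\Pi$ is the orthogonal projection onto the kernel of $\nabla h$. His main theorem states that the asymptotically stable Filippov equilibria of $\Psi$ are the local minimizers of \eqref{P}, under four hypotheses:
\begin{itemize}
\item[(H1)] the $\nabla h_j$ are linearly independent near $\{h=0\}$;
\item[(H2)] where $G=0$, their span meets the span of the active $\nabla g_i$ only at $0$;
\item[(H3)] where $G=0$, the convex hull of the active $\nabla g_i$ does not contain $0$;
\item[(H4)] the KKT points are isolated.
\end{itemize}

Two examples in $\R^2$ show that the field must be changed in order to go further. First, take $f=x_1^2+x_2$ and $g=x_2^2$, so that (H3) fails. The axis $x_2=0$ is invariant, and the velocities allowed on it form the segment from $0$ to $-(2x_1,1)$. Every solution on the axis is therefore constant, and the strict minimizer $0$ is not attracting. Second, take $f=-x_1$, $g=x_1^3-3x_1+3$ and $h=x_2$. The cubic has just one real root, which is simple, and (H1)--(H4) hold. But $\Psi=(3-3x_1^2,-x_2)$ near the infeasible point $(1,0)$, which is thus asymptotically stable. So the statement in \cite{Ped} has to be restricted to feasible points.

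Our field uses the Euclidean constraint violation
$$
V=\Big(\sum_i(g_i^+)^2+\sum_jh_j^2\Big)^{1/2},\qquad g_i^+=\max(g_i,0).
$$
This function is locally Lipschitz and vanishes exactly on $C$. Its square is $C^1$, so $V$ is $C^1$ outside $C$. Fix $\kappa\ge0$ and put
\begin{equation}\label{field}
\Phi=\begin{cases}
-\nabla f,&V=0,\\[2pt]
-\nabla f-(1+2|\nabla f|)\dfrac{\nabla V}{|\nabla V|},&V>0,\ |\nabla V|>\kappa V,\\[6pt]
0,&V>0,\ |\nabla V|\le\kappa V.
\end{cases}
\end{equation}
No matrix is inverted and no subproblem is solved. The last line stops the motion near infeasible critical points of $V$.

We call the program \emph{tame} if the restrictions of $f,g,h$ to all balls are definable in one o-minimal expansion of the real field \cite{DM}. Polynomial, real analytic, and $C^1$ semialgebraic or subanalytic data are tame. For other data we use the following condition at a point $\ox\in C$:
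\begin{equation}\label{Q}
\hbox{there is $\alpha>0$ such that $|\nabla V|\ge\alpha$ at all infeasible points near $\ox$.}
\end{equation}
It follows from the Mangasarian--Fromovitz qualification, which in turn follows from (H1)--(H3); see Lemma \ref{mf}. We can now state our two main results.

\begin{theorem}\label{main}
Let $\kappa>0$, and suppose that one of the following holds:
\begin{itemize}
\item[(A)] the program is tame;
\item[(B)] condition \eqref{Q} holds at every feasible point, and the KKT points are isolated.
\end{itemize}
Then the asymptotically stable equilibria of $\Phi$ in $\R^N$ are exactly the strict local minimizers of \eqref{P}. In case {\rm(B)}, every local minimizer is strict.
\end{theorem}

Case (B) includes every program satisfying (H1)--(H4). In case (A) all four hypotheses are gone. In that case we can also treat non-strict minimizers and describe the motion quantitatively. For $p\ge1$ and $a\ge0$, let $y_p(t;a)$ be the solution of $y'=-y^{p-1}$, $y(0)=a$, stopped when it reaches $0$.

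\begin{theorem}\label{quant}
Let the program be tame, $\kappa\ge0$ and $\ox\in C$. The following are equivalent:
\begin{enumerate}
\item $\ox$ is a local minimizer of \eqref{P};
\item $\ox$ is a stable equilibrium of $\Phi$;
\item there is $K>0$ such that every solution starting close enough to $\ox$ exists for all $t\ge0$, is feasible for $t\ge K|x(0)-\ox|$, and satisfies
\begin{equation}\label{linear}
\int_0^\infty|x'(t)|\,dt\le K\,|x(0)-\ox|.
\end{equation}
\end{enumerate}
For polynomial data of degree at most $d$, one can take $K$ to depend only on $N,m,n,d$.

The point $\ox$ is asymptotically stable if and only if it is a strict local minimizer. Finally, for each $p\ge1$ the following are equivalent:
\begin{itemize}
\item[(a)] for some $c>0$, $f(x)\ge f(\ox)+c|x-\ox|^p$ at all feasible $x$ near $\ox$;
\item[(b)] for some $K,\omega>0$, every solution starting close enough to $\ox$ satisfies
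$$|x(t)-\ox|\le y_p\big(\omega t;K|x(0)-\ox|\big)\quad\hbox{for all }t\ge0.$$
\end{itemize}
\end{theorem}

Thus convergence takes finite time if $p<2$, is exponential if $p=2$, and is $O(t^{-1/(p-2)})$ if $p>2$. The order depends only on the restriction of $f$ to $C$, however degenerate the description of $C$ may be. For example, minimize $x_1$ subject to $x_2^2-x_1^3\le0$. The minimizer $0$ is not a KKT point, and it is not a local minimizer of $f+MV$ for any constant $M$. Yet (a) holds with $p=1$, so nearby solutions of \eqref{field} reach it in time $O(|x(0)|)$.

Section 2 defines solutions and isolates the property of the sliding motion that we need. Section 3 verifies this property under \eqref{Q} and settles case (B). Section 4 proves the length estimate behind \eqref{linear}, and Section 5 treats tame programs. Section 6 shows what no local construction can achieve. Section 7 specializes to linear programming.

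Many other dynamical systems have been designed for \eqref{P}. Karafyllis and Krstic \cite{KK} give explicit global solvers under linear independence of the active gradients. The closest stability theory that we know is that of the safe gradient flow of Allibhoy and Cort\'es \cite{AC}, which covers isolated and non-isolated minimizers under the Mangasarian--Fromovitz or stronger qualifications. Exact penalty flows are studied in \cite{FNQ}, and recent sliding-mode solvers in \cite{Dia,Hot}. These systems aim at KKT points, exact or perturbed, and their stability theorems do not cover examples like the cusp above. The descent curves of \cite{DIL} need no qualification, but they are confined to $C$ and are defined through its geometry, not by a formula in $g$ and $h$.

As far as we know, \eqref{linear} is new even without constraints, where $\Phi=-\nabla f$. The \L ojasiewicz argument of \cite{AK} bounds the length by a power of $f(x(0))-f(\ox)$, which in general gives only a fractional power of $|x(0)-\ox|$. The recent paper \cite{PN} extends \cite{AK} to finite-valued, locally semiconvex subanalytic functions, and obtains estimates linear in $|x(0)-\ox|$ under quadratic growth. Estimate \eqref{linear} requires no growth condition.

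Several of our tools are borrowed. Normalizing a gradient to obtain finite-time convergence is familiar from \cite{Cor}, and letting the restoring term dominate $\nabla f$ is the principle of exact penalization. The use of stratifications to get chain rules along curves follows \cite{BDLS,DIL}. Bounding length by that of a curve of points of least slope, a talweg, is due to Kurdyka \cite{Kur} and to D'Acunto and Kurdyka \cite{DK}. Comparing the value of a function with the distance to a critical point along a trajectory is in the spirit of \cite{KMP}. For the relation between growth and slope, see \cite{Pham}.

We leave open two questions:
\begin{enumerate}
\item the size of the best constant $K$ for polynomial programs;
\item the behaviour of discretizations of \eqref{field} near non-strict minimizers.
\end{enumerate}

\section{A normalized discontinuous field}
We write $\B(x,r)$ and $\cB(x,r)$ for open and closed balls.

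\subsection{Solutions and stability}
As in \cite{Ped}, we extend a locally bounded field $\Phi$ by
$$
\F(x)=\operatorname{co}\Big\{\lim_k\Phi(y_k):\ y_k\to x\Big\},
$$
where constant sequences are allowed. A \emph{solution} is a locally Lipschitz curve with $x'\in\F(x)$ almost everywhere. The map $\F$ is upper semicontinuous with nonempty compact convex values. Hence a solution starts from every point, and a maximal solution that remains bounded exists for all $t\ge0$ \cite[\S7]{Fil}. Solutions need not be unique. Unless an interval is specified, they are taken to be maximal.

A point $\ox$ is an \emph{equilibrium} if $0\in\F(\ox)$. It is \emph{stable} if for each $\varepsilon>0$ all solutions starting close enough to $\ox$ remain in $\B(\ox,\varepsilon)$. A stable point is an equilibrium, since the solutions starting there are constant. It is \emph{asymptotically stable} if, in addition, all solutions starting close enough to it converge to it.

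One may also discard null sets when forming $\F$, as in Filippov's measure-theoretic definition. This gives a subclass of our solutions with the same existence and continuation properties. The proofs of Theorems \ref{main} and \ref{quant} apply to that subclass without change.

Put
$$
s(x)=\min\{|w|:\ w\in\F(x)\}.
$$
This function is lower semicontinuous, its zeros are the equilibria, and $|x'|\ge s(x)$ almost everywhere along solutions. In particular, a solution of finite length on $[0,\infty)$ converges to an equilibrium.

\begin{lemma}\label{outside}
At every infeasible point $x$,
\begin{equation}\label{angle}
\nabla V(x)\cdot w\le-\tfrac13|\nabla V(x)|\,|w|\qquad\hbox{for all }w\in\F(x),
\end{equation}
and $s(x)\ge1$ if $|\nabla V(x)|>\kappa V(x)$. The function $V$ is nonincreasing along solutions, so $C$ is forward invariant. If $\kappa>0$, no infeasible point is asymptotically stable.
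\end{lemma}
\begin{proof}
The second line of \eqref{field} applies on an open set. There $\Phi$ is continuous, and
$$
\nabla V\cdot\Phi\le-(1+|\nabla f|)|\nabla V|,\qquad 1\le|\Phi|\le3(1+|\nabla f|).
$$
This gives the bound on $s$. It also gives \eqref{angle} for $w=\Phi(x)$, an inequality that is trivial where the third line applies. The inequality is preserved by limits and by convex combinations of $w$, so it holds on all of $\F(x)$. The gradient of $V^2$ is $2V\nabla V$ outside $C$ and zero on $C$. Hence $V^2$ is nonincreasing along solutions.

Suppose that $\kappa>0$ and that an infeasible point $z$ attracts all solutions starting near it. By monotonicity, $z$ is a local minimizer of $V$, so $|\nabla V(z)|=0<\kappa V(z)$. Then $\Phi$ vanishes near $z$, and nearby solutions are constant. This is a contradiction.
\end{proof}

\subsection{Sliding along the feasible set}
For $x\in C$, let $\cN(x)$ be the set of limits of $\nabla V(y_k)/|\nabla V(y_k)|$ along infeasible sequences $y_k\to x$ with $\nabla V(y_k)\ne0$. We call an open set $U$ \emph{admissible} if
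\begin{itemize}
\item $|\nabla V|>\kappa V$ on $U\setminus C$;
\item for every locally Lipschitz curve $\gamma$ in $C\cap U$, the vector $\gamma'(t)$ is orthogonal to $\cN(\gamma(t))$ for almost every $t$.
\end{itemize}
The first property implies that
\begin{equation}\label{FonC}
\F(x)=-\nabla f(x)-(1+2|\nabla f(x)|)\operatorname{co}\big(\{0\}\cup\cN(x)\big),\qquad x\in C\cap U.
\end{equation}
The second says that the restoring term does no work along feasible motions.

\begin{lemma}\label{slide}
Let $U$ be admissible. Every locally Lipschitz curve $\gamma$ in $C\cap U$ satisfies
\begin{equation}\label{upper}
|(f\circ\gamma)'|\le s(\gamma)\,|\gamma'|\quad\hbox{a.e.,}
\end{equation}
and every solution, while it lies in $C\cap U$, satisfies
\begin{equation}\label{energy}
(f\circ x)'=-|x'|^2\quad\hbox{a.e.}
\end{equation}
If $\ox\in C\cap U$ is asymptotically stable, it is a strict local minimizer. If $\ox\in C\cap U$ is a local minimizer, every solution starting at $\ox$ is constant.
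\end{lemma}
\begin{proof}
By \eqref{FonC}, for almost every $t$ we have $w\cdot\gamma'(t)=-(f\circ\gamma)'(t)$ for all $w\in\F(\gamma(t))$. Taking $w$ of least norm gives \eqref{upper}. Taking $\gamma=x$ and $w=x'(t)$ gives \eqref{energy}.

Let $\ox$ be asymptotically stable. A solution starting at a feasible point $x_0\neq\ox$ close to $\ox$ stays in $C\cap U$ and tends to $\ox$. Therefore $f(x_0)-f(\ox)=\int_0^\infty|x'|^2>0$.

Let $\ox$ be a local minimizer. A solution starting at $\ox$ is feasible, and as long as it stays near $\ox$ it satisfies $\int_0^t|x'|^2=f(\ox)-f(x(t))\le0$. So it never moves.
\end{proof}

\section{The qualified situation}
In this section the data are only $C^1$. Outside $C$ we have
\begin{equation}\label{gradV}
\nabla V=\sum_i\frac{g_i^+}{V}\nabla g_i+\sum_j\frac{h_j}{V}\nabla h_j,
\end{equation}
and the coefficients form a unit vector of $\R^{m+n}$.

\begin{lemma}\label{mf}
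Let $\ox\in C$ satisfy the Mangasarian--Fromovitz qualification: the relation
$$
\sum_{i:\,g_i(\ox)=0}\mu_i\nabla g_i(\ox)+\sum_j\lambda_j\nabla h_j(\ox)=0,\qquad\mu_i\ge0,
$$
forces $\mu=0$ and $\lambda=0$. Then \eqref{Q} holds at $\ox$. Under {\rm(H1)--(H3)}, every feasible point satisfies this qualification.
\end{lemma}
\begin{proof}
If \eqref{Q} fails, then $\nabla V(y_k)\to0$ along some infeasible sequence $y_k\to\ox$. A limit point of the coefficient vectors in \eqref{gradV} gives a nontrivial relation of the excluded kind. Under (H1)--(H3), both sums in such a relation vanish by (H2). Then $\mu=0$ by (H3), and $\lambda=0$ by (H1).
\end{proof}

\begin{lemma}\label{qualified}
Let $U$ be open and $\alpha>0$, and suppose that $|\nabla V|\ge\alpha>\kappa V$ on $U\setminus C$. Then $U$ is admissible, and $\F(x)\subset-\nabla f(x)-\cK(x)$ for $x\in C\cap U$. In particular, the equilibria in $C\cap U$ are KKT points.
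\end{lemma}
\begin{proof}
Let $x\in C\cap U$ and divide \eqref{gradV} by $|\nabla V|$. The resulting coefficients are bounded by $1/\alpha$, and those of the constraints inactive at $x$ vanish near $x$. Thus $\cN(x)\subset\cK(x)$, and \eqref{FonC} gives the inclusion.

Let $\gamma$ be a curve in $C\cap U$, differentiable at an interior time $t$. Each $h_j\circ\gamma$ vanishes identically, and $g_i\circ\gamma$ has a maximum at $t$ if $g_i(\gamma(t))=0$. So $\gamma'(t)$ is orthogonal to $\cK(\gamma(t))$, and hence to $\cN(\gamma(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in case {\rm(B)}]
Since $V$ is continuous, every feasible point has a neighbourhood $U$ as in Lemma \ref{qualified}. By Lemmas \ref{outside} and \ref{slide}, asymptotically stable points are strict local minimizers. Also, local minimizers are equilibria, hence KKT points. They are therefore isolated from one another, and so they are strict.

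Let $\ox$ be a local minimizer. Take any $\varepsilon>0$ so small that $\cB(\ox,\varepsilon)\subset U$, and that $\ox$ is the only KKT point and the only minimizer of $f$ in $C\cap\cB(\ox,\varepsilon)$. By compactness there is $\varepsilon'\in(0,\varepsilon)$ such that
$$
\max_{\cB(\ox,\varepsilon')}f<f(y)\quad\hbox{for all $y\in C$ with $|y-\ox|=\varepsilon$}.
$$
Consider a solution whose initial point satisfies $|x_0-\ox|+3V(x_0)/\alpha<\varepsilon'$. While it is infeasible and in $U$, its speed is at least $1$, and by \eqref{angle} its length is at most $3V(x_0)/\alpha$. So it reaches $C$ in finite time without leaving $\B(\ox,\varepsilon')$. From then on $f$ is nonincreasing, and the solution cannot meet the sphere of radius $\varepsilon$. This proves stability.

By \eqref{energy}, $s(x(t))^2$ is integrable at infinity. Since $s$ is lower semicontinuous, some cluster point of the solution is an equilibrium in $C\cap\cB(\ox,\varepsilon)$. This is a KKT point, so it is $\ox$. Stability now gives $x(t)\to\ox$.
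\end{proof}

\section{The length of descent curves}
Fix an o-minimal expansion of the real field. We use the following standard facts \cite{DM}. Definable subsets of $\R$ are finite unions of points and intervals. Definable functions of one variable are piecewise $C^1$ and monotone, with finitely many pieces. A definable family of nonempty sets has a definable selection. The finite members of a definable family have bounded cardinality.

A \emph{slope triple} $(X,u,\sigma)$ consists of a compact definable set $X\subset\R^N$, a definable Lipschitz function $u:X\to\R$, and a definable lower semicontinuous function $\sigma:X^+\to[0,\infty)$ on $X^+=\{u>0\}$, such that
\begin{equation}\label{slope}
|(u\circ\gamma)'|\le\sigma(\gamma)\,|\gamma'|\quad\hbox{a.e., for every $C^1$ curve $\gamma$ in $X^+$.}
\end{equation}
A \emph{descent curve} is a Lipschitz curve $x:[a,b]\to X^+$ such that
$$
(u\circ x)'\le-\tfrac13\sigma(x)\,|x'|\quad\hbox{a.e.}
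$$
In both lemmas below, $(X,u,\sigma)$ is a slope triple and $\ox\in X$ is a point with $u(\ox)=0$. In the proofs we take $\ox=0$ and denote by $L$ a Lipschitz constant of $u$. The first lemma is a version of the Bochnak--\L ojasiewicz inequality \cite{BL}.

\begin{lemma}\label{BLlemma}
For all $x\in X^+$ near $\ox$, we have $2|x-\ox|\,\sigma(x)\ge u(x)$.
\end{lemma}
\begin{proof}
Otherwise the norms of the points violating the inequality fill an interval $(0,\varepsilon)$. Select definably such a point $\gamma(r)$ with $|\gamma(r)|=r$. For small $r$ the curve $\gamma$ is $C^1$. Each $\gamma_i'(r)$ has a limit in $[-\infty,\infty]$ as $r\to0$, and by the mean value theorem $\gamma_i(r)/r$ has the same limit. Hence $|\gamma'(r)|\to1$.

By \eqref{slope}, the function $\phi=u\circ\gamma$ satisfies $\phi'\le\frac32\sigma(\gamma)\le3\phi/(4r)$ for almost all small $r$. Thus $r^{-3/4}\phi(r)$ is positive and nonincreasing for small $r$. This is incompatible with $r^{-3/4}\phi(r)\le Lr^{1/4}$.
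\end{proof}

The second lemma is the main estimate. To double its distance from $\ox$, a descent curve must cross one of finitely many distinguished levels of $u$. These levels increase with the distance, whereas $u$ decreases along the curve, so each can be used only once.

\begin{lemma}\label{length}
There are $K_0,\delta>0$ such that every descent curve $x:[a,b]\to X^+$ with $|x(a)-\ox|<\delta$ has length at most $K_0|x(a)-\ox|$. If $(X,u,\sigma,\ox)$ belongs to a definable family, $K_0$ can be chosen to depend only on the family.
\end{lemma}
\begin{proof}
1. \emph{The distinguished levels.} For $r>0$ put $D_r=u(X^+\cap\cB(0,r))\subset(0,Lr]$. For $v\in D_r$, the function $\sigma$ attains its minimum on the compact set $\{y\in X:|y|\le r,\ u(y)=v\}$. Let $\theta_r(v)$ be a minimizer, selected definably in $(r,v)$.

Put $\eta=1/(12N)$. Call an open interval $I\subset D_r$ \emph{simple} if $\theta_r$ is $C^1$ on $I$ and each of its coordinates has the following two properties on $I$:
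\begin{itemize}
\item its derivative has constant sign (negative, zero or positive);
\item its values lie in a single interval $[k\eta r,(k+1)\eta r)$, where $k$ is an integer with $|k|\le12N$.
\end{itemize}
Let $Q_r$ be the set of points of $\overline{D_r}$ that belong to no simple interval. The sets $Q_r$ are finite and form a definable family, so they have at most $J$ elements for some integer $J$. If the data depend definably on parameters, we select $\theta$ definably in those as well, wherever the minimum is attained. Then $J$ depends only on the family.

By connectedness, an open interval $I\subset D_r\setminus Q_r$ is simple. Each coordinate of $\theta_r$ is then monotone on $I$, with variation at most $\eta r$, so
\begin{equation}\label{piece}
\int_I|\theta_r'(v)|\,dv\le N\eta r=\frac r{12}.
\end{equation}

Choose $r_0>0$ so small that, for $0<r<r_0$,
$$
Q_r=\{q_1(r),\dots,q_l(r)\}
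$$
with a fixed $l\le J$ and monotone definable functions $q_j$. Since $0\le q_j(r)\le Lr$, each $q_j$ is \emph{nondecreasing}. By Lemma \ref{BLlemma}, we may also assume that $\sigma>0$ on $X^+\cap\cB(0,r_0)$.

2. \emph{Length inside a ball.} Suppose that a descent curve lies in $\cB(0,r)$ during $[t',t'']$, where $r<r_0$. Put $w=u\circ x$. This function is Lipschitz and nonincreasing, and $[w(t''),w(t')]\subset D_r$. By the choice of $\theta_r$, we have $\sigma(x(t))\ge\sigma(\theta_r(w(t)))>0$. Applying \eqref{slope} to the identity $u(\theta_r(v))=v$ gives $1\le\sigma(\theta_r)|\theta_r'|$ almost everywhere on $D_r$. A change of variables therefore yields
$$
\int_{t'}^{t''}|x'|\,dt\le3\int_{t'}^{t''}\frac{-w'(t)\,dt}{\sigma(\theta_r(w(t)))}
=3\int_{w(t'')}^{w(t')}\frac{dv}{\sigma(\theta_r(v))}
\le3\int_{w(t'')}^{w(t')}|\theta_r'(v)|\,dv.
$$
Together with \eqref{piece}, this gives
\begin{equation}\label{count}
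\int_{t'}^{t''}|x'|\,dt\le\frac r4\Big(1+\#\{j:\ w(t'')<q_j(r)<w(t')\}\Big).
\end{equation}

3. \emph{Confinement.} Let $\delta=2^{-J-1}r_0$ and $\rho=|x(a)|<\delta$. Note that $\rho>0$, because $u(x(a))>0$. Suppose that the curve reaches the sphere of radius $2^{J+1}\rho$. For $0\le k\le J+1$, let $t_k$ be the first time at which $|x|=2^k\rho$. During $[t_{k-1},t_k]$ the curve lies in $\cB(0,2^k\rho)$ and has length at least $2^{k-1}\rho$. By \eqref{count}, there is an index $j_k$ with
$$
w(t_k)<q_{j_k}(2^k\rho)<w(t_{k-1}),\qquad k=1,\dots,J+1.
$$
There are at most $J$ indices, so $j_k=j_{k'}=j$ for some $k<k'$. Then
$$
q_j(2^{k'}\rho)<w(t_{k'-1})\le w(t_k)<q_j(2^k\rho),
$$
although $q_j$ is nondecreasing. This contradiction shows that the whole curve lies in $\B(0,2^{J+1}\rho)$. Now \eqref{count} bounds its length by $K_0\rho$, with $K_0=(J+1)2^{J-1}$.
\end{proof}

\section{The general tame situation}
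In this section the program is tame. The restrictions to balls of $V$, $\Phi$, $\F$ and $s$ are then definable; for $\F$ this uses Carath\'eodory's theorem on convex hulls. The place of a constraint qualification is taken by the existence of Thom stratifications.

\begin{theorem}[Loi \cite{Loi}]\label{thom}
Let $U\subset\R^N$ be open and definable, and let $W:U\to\R$ be continuous and definable. There is a finite partition of $U$ into embedded $C^1$ submanifolds, on each of which $W$ is $C^1$ of constant rank, with the following property. If points $y_k$ of a stratum $M'$ converge to a point $y$ of a stratum $M$, and the subspaces $\ker d(W|_{M'})(y_k)$ converge to $T$, then $\ker d(W|_M)(y)\subset T$.
\end{theorem}

\begin{lemma}\label{tameadm}
Every $\ox\in C$ has an admissible neighbourhood.
\end{lemma}
\begin{proof}
By the chain rule, $(\cB(\ox,1),V,|\nabla V|)$ is a slope triple. Lemma \ref{BLlemma} gives
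$$
|\nabla V(x)|\ge\frac{V(x)}{2|x-\ox|}>\kappa V(x)
$$
at the infeasible points of a small open ball $U$ centred at $\ox$.

Apply Theorem \ref{thom} to $V$ on $U$. Let $y\in C\cap U$ lie in the stratum $M$, and let $\nu\in\cN(y)$ be obtained along a sequence $y_k$. Passing to a subsequence, we may assume that the $y_k$ lie in one stratum $M'$ and that the spaces $T_k=\ker d(V|_{M'})(y_k)$ converge to some $T$. Since $T_k\perp\nabla V(y_k)$, we have $T\perp\nu$. On the other hand, $V|_M$ has a minimum at $y$, so $T_yM=\ker d(V|_M)(y)\subset T$. Hence $\cN(y)\perp T_yM$.

Let $\gamma$ be a locally Lipschitz curve in $C\cap U$. For each stratum $M$, the set $\gamma^{-1}(M)$ has at most countably many isolated points. At each of its other points where $\gamma$ is differentiable, $\gamma'(t)\in T_{\gamma(t)}M$. Thus $\gamma'(t)\perp\cN(\gamma(t))$ for almost every $t$.
\end{proof}

In particular, \eqref{energy} holds along every feasible solution.

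\begin{proposition}\label{local}
For each $\ox\in C$ there are $K_0,\delta>0$ with the following properties. First, $s\ge1$ on $\B(\ox,\delta)\setminus C$, and
\begin{equation}\label{BLf}
2|x-\ox|\,s(x)\ge|f(x)-f(\ox)|\qquad\hbox{for }x\in C\cap\B(\ox,\delta).
\end{equation}
Second, let $x$ be a solution on $[a,b)$, where $b\le\infty$, with $\rho=|x(a)-\ox|<\delta$.
\begin{itemize}
\item[(i)] If $x$ is infeasible throughout, then $b-a\le\int_a^b|x'|\le K_0\rho$.
\item[(ii)] If $x$ is feasible and $f(x)>f(\ox)$ throughout, then $\int_a^b|x'|\le K_0\rho$.
\end{itemize}
For polynomial data of degree at most $d$, $K_0$ depends only on $N,m,n,d$.
\end{proposition}
\begin{proof}
Let $B=\cB(\ox,R)$ lie in an admissible set. Then $s\ge1$ on $B\setminus C$ by Lemma \ref{outside}. By the chain rule and \eqref{upper},
$$
(B,\,V,\,|\nabla V|),\qquad(C\cap B,\,f-f(\ox),\,s),\qquad(C\cap B,\,f(\ox)-f,\,s)
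$$
are slope triples. Lemma \ref{BLlemma}, applied to the last two, gives \eqref{BLf} for small $\delta$.

Take $K_0$ and $\delta$ so that Lemma \ref{length} also holds for the first two triples, and so that $(K_0+1)\delta<R$. Let $[a,b']\subset[a,b)$ be an interval on which $x$ stays in $B$. In case (i), $x|_{[a,b']}$ is a descent curve for the first triple, by \eqref{angle}. In case (ii) it is a descent curve for the second, because $(f\circ x)'=-|x'|^2\le-s(x)|x'|$. In either case its length is at most $K_0\rho$. The solution therefore never reaches $\partial B$, and the bound holds on all of $[a,b)$. In case (i) the speed is at least $1$, which bounds $b-a$.

For polynomial data, the triples belong to semialgebraic families that depend only on $N,m,n,d$. Their parameters are the coefficients of $f,g,h$, together with $\kappa$, $\ox$ and $R$. The last assertion thus follows from Lemma \ref{length}.
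\end{proof}

\begin{proof}[Proof of Theorem \ref{quant}]
We normalize $\ox=0$ and $f(0)=0$, and take $K_0,\delta$ from Proposition \ref{local}. The proof has four steps.

1. \emph{Minimality implies the length bound.} Assume (1), and decrease $\delta$ so that $f\ge0$ on $C\cap\B(0,\delta)$. Consider a solution with $\rho=|x(0)|<\delta/(K_0+1)^2$. By (i) and the continuation of bounded solutions, it is first feasible at a time $t_1\le K_0\rho$, after covering a length at most $K_0\rho$. In particular, $|x(t_1)|\le(K_0+1)\rho$.

From then on it is feasible. By (ii), it covers a further length at most $K_0(K_0+1)\rho$ while $f>0$, so that meanwhile $|x|\le(K_0+1)^2\rho<\delta$. If $f$ reaches the value $0$, it does so at a local minimizer, and the solution is constant afterwards by Lemma \ref{slide}. The solution is thus bounded, hence global, and (3) holds with $K=K_0(K_0+2)$. This also proves the assertion about polynomial data. Clearly (3) implies (2).

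2. \emph{Stability implies minimality.} Assume (2), and suppose that (1) fails. Then there is a feasible $x_0$ with $f(x_0)<0$ from which a solution stays in $C\cap\B(0,\delta)$ for all time. Along this solution $f\le f(x_0)$, so $s\ge|f(x_0)|/(2\delta)$ by \eqref{BLf}. By \eqref{energy}, $f(x(t))\to-\infty$, which is impossible in a ball.

3. \emph{Asymptotic stability.} An asymptotically stable feasible point is a strict local minimizer, by Lemmas \ref{slide} and \ref{tameadm}. Conversely, let $0$ be a strict local minimizer. By Step 1 it is stable, and a solution starting near $0$ converges to a feasible equilibrium $z$ with $|z|\le(K+1)|x(0)|$. Since $s(z)=0$, inequality \eqref{BLf} gives $f(z)=0$. Hence $z=0$.

4. \emph{Rates.} Assume (a). By the first part of Proposition \ref{local}, there is $c_1>0$ such that $s(x)\ge c_1|x|^{p-1}$ for all small $x\ne0$, feasible or not. A solution starting near $0$ stays near $0$ and converges to it. Applying \eqref{linear} from time $t$ on, we see that its remaining length $\ell(t)=\int_t^\infty|x'|$ satisfies
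$$
|x(t)|\le\ell(t)\le K|x(t)|.
$$
Hence $\ell'\le-c_1K^{1-p}\ell^{p-1}$ almost everywhere on $\{\ell>0\}$. Integration gives (b) with $\omega=c_1K^{1-p}$.

Assume (b), and choose $\tau>0$ with $y_p(\omega\tau;K)\le1/2$. Consider a solution starting at a feasible point $x_0$ with $\rho=|x_0|>0$ small, and put $T=\tau\rho^{2-p}$. The scaling relation $y_p(t;\rho K)=\rho\,y_p(\rho^{p-2}t;K)$ gives $|x(T)|\le\rho/2$. Since $x(t)\to0$, identity \eqref{energy} and the Cauchy--Schwarz inequality yield
$$
f(x_0)=\int_0^\infty|x'|^2\,dt\ge\frac{|x(T)-x_0|^2}{T}\ge\frac{\rho^p}{4\tau}.
$$
This is (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} in case {\rm(A)}]
Theorem \ref{quant} deals with feasible points, and Lemma \ref{outside} excludes infeasible ones.
\end{proof}

The same estimates describe bounded solutions with arbitrary initial points.

\begin{corollary}
Let the program be tame and $\kappa>0$. Every bounded solution has finite length and converges to an equilibrium $z$. Either the solution is feasible after a finite time, or $V(z)>0$ and $|\nabla V(z)|\le\kappa V(z)$.
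\end{corollary}
\begin{proof}
Let $v=\lim V(x(t))$, and suppose first that $v>0$. We have $\F=\{0\}$ where $|\nabla V|<\kappa V$, so \eqref{angle} gives $(V\circ x)'\le-\kappa v|x'|/3$ almost everywhere. The length is therefore finite. The limit $z$ is an infeasible equilibrium, so $|\nabla V(z)|\le\kappa V(z)$ by Lemma \ref{outside}.

If $v=0$, the solution has a cluster point $z\in C$. Apply Proposition \ref{local} at $z$. By (i), the solution becomes feasible in finite time, and afterwards $f(x(t))$ decreases to $f(z)$. If this value is reached, the solution is eventually constant by \eqref{energy}. Otherwise its length is finite by (ii).
\end{proof}

\section{The limits of local constructions}
Three features of our results cannot be removed by a better choice of field: the discontinuity, the need for some hypothesis beyond smoothness, and the existence of solutions that never become feasible.

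It suffices to consider programs $(f,g)$ with a single inequality constraint. A \emph{rule} assigns a locally bounded vector field to each program in a given class. Solutions are understood as in Section 2. The rule is \emph{local} if the value of the field at $x$ depends only on $x$ and on the germs of $f,g$ at $x$. It has \emph{order $k$} if this value depends only on $x$ and on the derivatives of $f,g$ at $x$ of orders $0,\dots,k$. It is \emph{faithful} if it makes every strict local minimizer asymptotically stable. Thus \eqref{field} is a faithful rule of order one on tame programs.

\begin{proposition}
Let $N\ge2$.
\begin{enumerate}
\item A faithful rule of finite order on polynomial programs produces a discontinuous field for some program.
\item No local rule on $C^\infty$ programs is faithful.
\item For every faithful local rule on tame programs, there are a tame program with $C\ne\emptyset$ and a ball of initial points from which all solutions stay at a positive distance from $C$.
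\end{enumerate}
\end{proposition}
\begin{proof}
(1) Suppose that the rule has order $k$ and that all its fields are continuous. Let $f=|x|^2$ and $g=x_N^{2k+2}$, and take any $z$ with $z_N=0$. The constraint $g_z=|x-z|^{2k+2}\le0$ has $z$ as its only feasible point. So $z$ is stable for the field of $(f,g_z)$, and this continuous field vanishes at $z$. The derivatives of $g$ and $g_z$ at $z$ agree up to order $k$, so the field of $(f,g)$ vanishes at $z$ too. It thus vanishes on a whole hyperplane through the strict minimizer $0$, which cannot be asymptotically stable.

(2) We take $f=0$ and begin with an observation. Let $z$ be an isolated feasible point for a constraint $g_0$, and let $r>0$. By faithfulness, there is $\delta\in(0,r)$ such that solutions for $g_0$ starting in $\cB(z,\delta)$ stay in $\B(z,r)$. The same is then true for any $g$ that agrees with $g_0$ near the annulus $\delta\le|x-z|\le r$. Indeed, an escaping solution would contain an arc crossing the annulus outwards, and by locality this arc would be a solution for $g_0$.

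Put $z_j=(2^{-j},0,\dots,0)$ and $r_j=2^{-j-2}$ for $j\ge1$. The balls $\cB(z_j,r_j)$ are disjoint and do not contain $0$. Let $g_0\ge0$ be a $C^\infty$ function vanishing exactly at $0$ and at the $z_j$, and let $\delta_j$ correspond to $(z_j,r_j)$. Choose $C^\infty$ functions $\beta_j\ge0$ supported in $\cB(z_j,\delta_j/2)$, with $\beta_j(z_j)>0$ and $\|\beta_j\|_{C^j}\le2^{-j}$. Then $g=g_0+\sum_j\beta_j$ is $C^\infty$, and $0$ is its only feasible point. Solutions starting at $z_j$ remain in $\B(z_j,r_j)$, so $0$ is not asymptotically stable.

(3) Apply the same observation with $f=0$, $g_0=|x|^2$, $z=0$, $r=1$ and
$$
g=|x|^2+\big((\delta^2/4-|x|^2)^+\big)^2-\big((|x|^2-4)^+\big)^2.
$$
This function is $C^1$ and semialgebraic. It is positive on $\cB(0,2)$ and negative for large $|x|$, while solutions starting in $\B(0,\delta)$ stay in $\B(0,1)$.
\end{proof}

\section{Linear programming}
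For a feasible linear program, $V$ has no critical points outside $C$, and we can take $\kappa=0$. Finite-time convergence is a known feature of exact penalty flows in this setting \cite{CHZ}. We record that $\Phi$ shares it, without the rank and uniqueness assumptions of the corresponding corollary in \cite{Ped}.

\begin{corollary}
Let $f,g,h$ be affine and $\kappa=0$, and suppose that \eqref{P} has an optimal solution. Then every solution of $\Phi$ reaches an optimal point in finite time and remains there.
\end{corollary}
\begin{proof}
The field is bounded, so solutions are global. Hoffman's error bound \cite{Hof} gives $\alpha>0$ with $V\ge\alpha\operatorname{dist}(\cdot,C)$ on $\R^N$. Since $V$ is convex, it follows that $|\nabla V|\ge\alpha$ outside $C$. By Lemma \ref{outside}, $(V\circ x)'\le-\alpha/3$ until $C$ is reached.

Lemma \ref{qualified} applies with $U=\R^N$. The vector $\nabla f$ is constant, and only finitely many cones $\cK(x)$ occur, all of them closed. At a feasible point that is not optimal, $-\nabla f\notin\cK(x)$. Hence there is $\beta>0$ such that $s\ge\beta$ at all such points. By \eqref{energy}, $f$ decreases at a rate of at least $\beta^2$ until the optimal value is attained. The solution is constant from then on, by Lemma \ref{slide}.
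\end{proof}

\end{document}
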